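\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Sharp Contraction of the Jeffreys Divergence along\\ Wasserstein--Fisher--Rao Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crucinio and Pathiraja proved that the Jeffreys (symmetrised Kullback--Leibler) divergence to an $\alpha$-strongly log-concave target contracts at rate $1+\alpha$ along the Wasserstein--Fisher--Rao flow, under additional curvature conditions. We determine how far this estimate can be improved. Under their conditions the optimal rate is $1+\frac{\sqrt{17}-1}{2}\alpha$, so contraction at the additive rate $1+2\alpha$ is false. We then drop the additional conditions and allow arbitrary initial distributions. We find the worst-case contraction coefficient exactly on an explicit initial time interval, within a factor of two at all times, and with its exact leading constant as $t\to\infty$. Its decay rate is $1$ at time zero and $2+2\alpha$ at infinity. The same argument gives the worst-case coefficient of the Kullback--Leibler divergence exactly at every time. The matching examples use a non-Gaussian target and an initial distribution with an exponentially small mode that later takes over.
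\end{abstract}

\section{Introduction}

Many methods for sampling from a density $\pi\propto e^{-V}$ on $\R^d$ approximate a gradient flow of the Kullback--Leibler (KL) divergence. The Wasserstein (W) flow is the law of the Langevin diffusion. It moves mass, and it contracts the KL at rate $2\alpha$ when $V$ is $\alpha$-strongly convex. The Fisher--Rao (FR) flow reweights mass at a speed that does not depend on $V$. The Wasserstein--Fisher--Rao (WFR) flow, proposed for sampling in \cite{LLN}, does both, and one hopes that the two rates add \cite{DP}.

The FR flow has no uniform rate in KL, but it contracts the Jeffreys divergence
\[
J(\mu,\pi):=\KL(\mu\|\pi)+\KL(\pi\|\mu)
\]
at rate $1$ \cite{CCHHW}. This makes $J$ a natural divergence in which to look for additivity. Crucinio and Pathiraja \cite{CP} showed that, under curvature conditions on $\pi$ and $\mu_0$, the WFR flow stays strongly log-concave and satisfies
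\begin{equation}\label{eq:CP}
J(\mu_t,\pi)\le e^{-(1+\alpha)t}J(\mu_0,\pi).
\end{equation}
Their argument loses a factor of two in the W contribution, and they ask whether the curvature conditions can be relaxed. We show how much of that factor can be recovered, and what replaces \eqref{eq:CP} when the conditions are removed.

The paper makes two contributions.
\begin{itemize}
\item Under the hypotheses of \cite{CP}, the best possible rate in \eqref{eq:CP} is $1+\frac{\sqrt{17}-1}{2}\alpha\approx1+1.56\alpha$, for every $\alpha>0$ (Section~\ref{sec:lc}).
\item Over all smooth $\alpha$-strongly log-concave targets and all initial distributions, the worst ratio $J(\mu_t,\pi)/J(\mu_0,\pi)$ is $1-t+O(t^2)$ as $t\to0$, and is asymptotic to
\[
\frac{2\alpha+1}{e^2\,\alpha}\Big(\frac{2\alpha+2}{2\alpha+1}\Big)^{4\alpha+3}\,e^{-2(\alpha+1)t}\qquad\text{as }t\to\infty .
\]
We compute this ratio exactly up to an explicit time, and within a factor of two afterwards. We also compute the worst ratio for the KL at all times (Section~\ref{sec:general}).
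\end{itemize}

\textbf{Notation.}
Measures are identified with their densities, $\cW_2$ is the quadratic Wasserstein distance, and $\cI(\mu\|\nu)=\E_\mu|\nabla\log(\mu/\nu)|^2$ is the relative Fisher information. Along a flow we write
\[
A_t=\KL(\mu_t\|\pi),\qquad B_t=\KL(\pi\|\mu_t),\qquad J_t=A_t+B_t .
\]
The Langevin generator is $\cL=\Delta-\nabla V\cdot\nabla$, and a dot denotes a time derivative.

\section{Wasserstein--Fisher--Rao Gradient Flow}\label{sec:flow}

The WFR flow is the equation \cite{LLN}
\begin{equation}\label{eq:wfr}
\partial_t\mu_t=\nabla\cdot\Big(\mu_t\nabla\log\frac{\mu_t}{\pi}\Big)-\mu_t\Big(\log\frac{\mu_t}{\pi}-\KL(\mu_t\|\pi)\Big).
\end{equation}
The first term alone gives the W flow and the second alone gives the FR flow. The following assumption is in force throughout.

\begin{assumption}\label{ass:basic}
The potential $V$ is $\alpha$-strongly convex with $\alpha>0$, its gradient is Lipschitz with some constant $L_\pi$, and $0<J(\mu_0,\pi)<\infty$.
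\end{assumption}

None of our bounds depends on $L_\pi$ or $d$. Strong convexity gives the Talagrand and log-Sobolev inequalities \cite{BGL,OV}
\begin{equation}\label{eq:lsi}
\alpha^2\cW_2^2(\mu,\pi)\le2\alpha\,\KL(\mu\|\pi)\le\cI(\mu\|\pi).
\end{equation}
The solution of \eqref{eq:wfr} is $\mu_t\propto e^{f_t}\pi$, where
\begin{equation}\label{eq:hjb}
\partial_tf=\cL f+|\nabla f|^2-f,\qquad f_0=\log(\mu_0/\pi).
\end{equation}
Adding a constant to $f_0$ does not change $\mu_t$. We call $(\pi,\mu_0)$ a \emph{regular pair} if $V$ is smooth with bounded derivatives of every order at least two, and $f_0$ is smooth and bounded together with all its derivatives. Then $f_t$ has the same property, locally uniformly in time. All our WFR examples are regular pairs. Appendix~\ref{app:approx} defines the flow for general pairs and extends the upper bounds to them. For a regular pair, differentiation gives the identity used in \cite{CP},
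\begin{equation}\label{eq:diss}
-\dot J_t=\cI(\mu_t\|\pi)+\cI(\pi\|\mu_t)+J_t+\operatorname{Var}_{\mu_t}(f_t).
\end{equation}

Lu, Lu and Nolen \cite{LLN} obtained KL decay at a rate close to $2+2\alpha$ after a waiting time, assuming $A_0\le1$ and $\inf\mu_0/\pi>0$. Lu, Slep\v cev and Wang \cite{LSW} gave bounds without the first condition, with constants that depend on the second. Domingo-Enrich and Pooladian \cite{DP} conjectured from numerical evidence that the asymptotic W and FR exponents add. For power-type divergences, Mielke and Zhu \cite{MZ} proved global decay at the larger of the two rates. The closest result to ours is \eqref{eq:CP}. We are not aware of an earlier determination of the worst-case coefficients of \eqref{eq:wfr}. Contraction coefficients for $J$ have been studied for finite channels with both inputs free, where they equal those of the KL (see \cite{Yadav}). Here the target is held fixed along the flow, and the two coefficients differ.

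\section{The optimal rate under log-concavity}\label{sec:lc}

The hypotheses under which \eqref{eq:CP} was proved are Assumption~\ref{ass:basic} and the following.

\begin{assumption}\label{ass:CP}
Write $\mu_0\propto e^{-V_0}$.
\begin{enumerate}[label=(\alph*)]
\item $\nabla V_0$ is Lipschitz, and $V_0-\frac{1+\delta}{2}V$ is strongly convex for some $\delta\in(0,1)$.
\item $V+\frac14|\nabla V|^2-\frac12\Delta V$ is $\alpha_h$-strongly convex with $\alpha_h>L_\pi-\alpha/2$.
\end{enumerate}
\end{assumption}

Under these conditions $\mu_t$ is $\frac\alpha2$-strongly log-concave for all $t\geq 0$ \cite[Theorem 1]{CP}. The proof of \eqref{eq:CP} then applies a log-Sobolev inequality to each Fisher information in \eqref{eq:diss}. It is more efficient to treat the two together. For $\theta\ge0$ set
\[
\Lambda(\theta)=\sqrt{4\alpha^2+\theta^2}-\theta .
\]
The number $b=\Lambda(\theta)/2$ satisfies $0<b\le\alpha$ and $b(b+\theta)=\alpha^2$.

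\begin{lemma}[Symmetrised log-Sobolev inequality]\label{lem:sym}
Let $J(\mu,\pi)<\infty$, and suppose that $-\log\mu-\frac{\alpha-\theta}{2}|x|^2$ is convex for some $\theta\ge0$. Then
\[
\cI(\mu\|\pi)+\cI(\pi\|\mu)\ge\Lambda(\theta)\,J(\mu,\pi).
\]
\end{lemma}

\begin{proof}
We use the HWI inequality (\cite{OV}; see \cite[Chapters 9 and 10]{AGS} for non-smooth potentials). It states that if $-\log\nu-\frac K2|x|^2$ is convex for some $K\in\R$, and $\nu,\nu'$ have finite second moments, then
\[
\KL(\nu'\|\nu)\le\cW_2(\nu',\nu)\sqrt{\cI(\nu'\|\nu)}-\tfrac K2\cW_2^2(\nu',\nu).
\]
Let $x=\sqrt{\cI(\mu\|\pi)}$ and $y=\sqrt{\cI(\pi\|\mu)}$, which we may assume finite, and let $\delta=\cW_2(\mu,\pi)$. Applying HWI in both directions gives $J\le\delta(x+y)-(\alpha-\theta/2)\delta^2$. Using $b(b+\theta)=\alpha^2$, we obtain
\[
x^2+y^2-2bJ\ge(y-b\delta)^2+(x-\alpha\delta)(x+\alpha\delta-2b\delta).
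\]
The right-hand side is nonnegative, because $x\ge\alpha\delta$ by \eqref{eq:lsi} and $b\le\alpha$.
\end{proof}

To show that the resulting rate is optimal, we must saturate Lemma~\ref{lem:sym} while making the variance in \eqref{eq:diss} negligible. A potential with a corner at its minimum does both.

\begin{example}[An initial potential with a corner]\label{ex:corner}
Let $\pi=\cN(0,1/\alpha)$ on $\R$, let $\theta>0$ and $b=\Lambda(\theta)/2$, and put
\[
F(x)=\frac\theta2\Big(1+\frac b\theta-|x-1|\Big)_+^2,\qquad \phi(x)=\frac{\alpha x^2}{2}-F(x).
\]
Then $F''\le\theta$ as a distribution, $F'(0)=b$, $F'(1^\mp)=\pm(b+\theta)$ and $F(1)-F(0)=b+\theta/2$. Since $b+\theta>\alpha$, we have $\phi'<0$ on $(-\infty,1)$ and $\phi'>0$ on $(1,\infty)$.

Let $\chi$ be an even mollifier that is positive exactly on $(-1,1)$. Let $F_\varepsilon$ be the mollification of $F$ at scale $\varepsilon$, and let $\phi_\varepsilon=\alpha x^2/2-F_\varepsilon$. All zeros of $\phi_\varepsilon'$ have the form $1+\varepsilon y$ with $|y|\le1$, and in that range
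\[
\phi_\varepsilon'(1+\varepsilon y)=\alpha+(b+\theta)\Big(2\int_{-1}^y\chi-1\Big)+O(\varepsilon),\qquad
\phi_\varepsilon''(1+\varepsilon y)=\frac{2(b+\theta)\chi(y)}{\varepsilon}+O(1).
\]
For small $\varepsilon$, the first formula keeps any zero away from $y=\pm1$. The second then shows that $\phi_\varepsilon$ has a single critical point $m_\varepsilon$, with $m_\varepsilon\to1$ and $\phi_\varepsilon''(m_\varepsilon)\to\infty$.

Now take $V_0(x)=n\phi_\varepsilon(x/\sqrt n)$. This gives a regular pair with $V_0''\ge\alpha-\theta$. As $n\to\infty$, Laplace's method and $F_\varepsilon'(m_\varepsilon)=\alpha m_\varepsilon$ yield
\[
\frac{J_0}{n}\to F_\varepsilon(m_\varepsilon)-F_\varepsilon(0),\quad
\frac{\cI(\mu_0\|\pi)}{n}\to\alpha^2m_\varepsilon^2,\quad
\frac{\cI(\pi\|\mu_0)}{n}\to F_\varepsilon'(0)^2,\quad
\frac{\operatorname{Var}_{\mu_0}(f_0)}{n}\to\frac{\alpha^2m_\varepsilon^2}{\phi_\varepsilon''(m_\varepsilon)} .
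\]
By \eqref{eq:diss},
\begin{equation}\label{eq:corner}
\lim_{\varepsilon\to0}\lim_{n\to\infty}\frac{-\dot J_0}{J_0}=1+\frac{\alpha^2+b^2}{b+\theta/2}=1+\Lambda(\theta).
\end{equation}
The same limits show that the constant in Lemma~\ref{lem:sym} is optimal for every $\theta>0$.
\end{example}

\begin{theorem}[Optimal rate under the curvature conditions]\label{thm:rate}
Under Assumptions~\ref{ass:basic} and~\ref{ass:CP}, the WFR flow satisfies
\[
J(\mu_t,\pi)\le\exp\Big(-\Big(1+\frac{\sqrt{17}-1}{2}\,\alpha\Big)t\Big)J(\mu_0,\pi),\qquad t\ge0 .
\]
For every $\alpha>0$ and every larger rate, this inequality fails for some pair that satisfies both assumptions and has $\pi=\cN(0,1/\alpha)$.
\end{theorem}

\begin{proof}
By \cite[Theorem 1]{CP}, Lemma~\ref{lem:sym} applies to every $\mu_t$ with $\theta=\alpha/2$. Put $\rho=1+\Lambda(\alpha/2)=1+\frac{\sqrt{17}-1}{2}\alpha$. The integrated form of \eqref{eq:diss}, which is \eqref{eq:intdiss} below, shows that $J$ is nonincreasing and that $(1+\rho(t-s))J_t\le J_s$ for $s<t$. Iterating over finer and finer partitions of $[0,t]$ proves the bound.

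For $\theta<\alpha/2$, the pairs in Example~\ref{ex:corner} satisfy Assumption~\ref{ass:CP} with $\delta$ small, $L_\pi=\alpha$ and $\alpha_h=\alpha+\alpha^2/2$. By \eqref{eq:corner}, any valid rate is at most $1+\Lambda(\theta)$. Let $\theta\uparrow\alpha/2$.
\end{proof}

\section{Contraction from arbitrary initial distributions}\label{sec:general}

We now drop Assumption~\ref{ass:CP}, and nothing below relies on \cite{CP}. Since $\Lambda(\theta)\to0$ as $\theta\to\infty$, Example~\ref{ex:corner} rules out every bound $J_t\le e^{-\rho t}J_0$ with $\rho>1$. The gain from diffusion appears only after a delay. This can be seen in closed form for the W flow alone.

\begin{proposition}[Exact coefficient of the W flow]\label{prop:W}
Along the W flow,
\[
J_t\le\big(1-(1-e^{-2\alpha t})^2\big)J_0 .
\]
For $\pi=\cN(0,1/\alpha)$ the coefficient is optimal at every $t>0$.
\end{proposition}

\begin{proof}
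Put $r=e^{-2\alpha t}$ and $h=\mu_0/\pi$. We have $A_t\le rA_0$ by \eqref{eq:lsi}, and $B_t\le B_0$ by data processing. The log-Sobolev inequality implies reverse hypercontractivity \cite{Borell,BGL}, in the form
\[
\E_\pi\log e^{t\cL}h\ge\frac1{1-r}\log\E_\pi h^{1-r}.
\]
By Jensen's inequality under $\mu_0$, this gives $B_t\le\frac r{1-r}A_0$. Average the two bounds on $B_t$ with weights $r(2-r)$ and $(1-r)^2$ respectively. The result is $J_t\le r(2-r)J_0$.

For optimality, fix $v>0$ and put $v_t=1-r+rv$. For large $m$, let $M=\alpha m^2/2$, $\varepsilon=e^{-rM/v_t}$ and
\[
\mu_0=(1-\varepsilon)\cN(m,v/\alpha)+\varepsilon\pi,\qquad\text{so that}\qquad
\mu_t=(1-\varepsilon)\cN(\sqrt r\,m,v_t/\alpha)+\varepsilon\pi .
\]
Then $A_0\le M+O(1)$ and $B_0\le rM/v_t$. Comparing means in \eqref{eq:lsi} gives $A_t\ge(1-\varepsilon)^2rM$. Finally, $\mu_t/\pi\le\varepsilon e^{C(1+x^2+m|x|)}$ with $C$ independent of $m$, so $B_t\ge rM/v_t-O(m)$. Hence $\liminf_{m\to\infty}J_t/J_0\ge r(1+v_t)/(r+v_t)$. Let $v\to0$.
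\end{proof}

For the WFR flow, define
\[
\eta_J(t)=\sup\frac{J(\mu_t,\pi)}{J(\mu_0,\pi)},\qquad
\eta_{\KL}(t)=\sup\frac{\KL(\mu_t\|\pi)}{\KL(\mu_0\|\pi)},
\]
where the suprema run over all pairs satisfying Assumption~\ref{ass:basic} with the given $\alpha$. Our examples have $d=1$. Taking products with a Gaussian at equilibrium shows that the results hold in each fixed dimension.

Set
\[
\kappa=2\alpha+1,\qquad w_t=\frac{1-e^{-\kappa t}}{\kappa},\qquad p_t=\frac{2\alpha(e^{\kappa t}-1)}{\kappa},\qquad
\Theta(t)=e^{-t}\,\frac{1+2p_t}{(1+p_t)^2}.
\]
We will often use the identities
\begin{equation}\label{eq:id}
\dot w=1-\kappa w,\qquad w\dot p=p,\qquad(1+p)(1-2\alpha w)=1+pw,\qquad
\frac{d}{dt}\big[e^tw(1+p)\big]=e^t(1+p+pw).
\end{equation}
The function $\ell(x)=2\log(1+x)-\frac{2x}{1+x}$ increases from $\ell(0)=0$. So for each $t>0$ there is a unique $\tau\in(0,t)$ with $\tau+\ell(w_\tau)=t$. Put
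\begin{equation}\label{eq:U}
U_t=e^t-e^\tau+e^\tau w_\tau(1+p_\tau+p_\tau w_\tau),\qquad
\Gamma_t=\frac{e^tw_t(1+p_t)}{U_t}.
\end{equation}
We check in Appendix~\ref{app:terminal} that $U_t\ge e^t-1$ and $\Gamma_t>1$.

\begin{theorem}[Worst-case contraction of the WFR flow]\label{thm:main}
Let $\alpha>0$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{All times.} For every $t>0$,
\[
\Theta(t)<\eta_J(t)\le\min\{e^{-t},\,2\Theta(t)\}.
\]
\item \textbf{Initial interval.} If $U_t\le e^t$, and in particular if $0<t\le\frac{\log(2\alpha+3)}{2\alpha+1}$, then
\[
\eta_J(t)=e^{-t}\,\frac{1+(1+\Gamma_t)p_t}{(1+p_t)^2}.
\]
\item \textbf{Large times.} We have
\[
\lim_{t\to\infty}e^{2(\alpha+1)t}\eta_J(t)=\frac\kappa\alpha\,\Gamma_\infty,\qquad\text{where}\quad
\Gamma_\infty:=\lim_{t\to\infty}\Gamma_t=e^{-2}\Big(1+\frac1\kappa\Big)^{2\kappa+1}.
\]
\item \textbf{KL divergence.} For every $t>0$,
\[
\eta_{\KL}(t)=\frac{w_t}{(1-w_t)U_t}=\Gamma_t\,\frac{e^{2\alpha t}}{(1+p_t)^2}.
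\]
\end{enumerate}
\end{theorem}

In particular, every initial distribution satisfies
\[
J(\mu_t,\pi)\le\Big(4+\frac2\alpha\Big)e^{-2(\alpha+1)t}J(\mu_0,\pi),
\]
with twice the exponent of \eqref{eq:CP}. Up to universal factors, (i) says that $\eta_J(t)$ equals $\min\{e^{-t},(1+\alpha^{-1})e^{-2(\alpha+1)t}\}$. For small $\alpha$, the worst case therefore decays at the FR rate $1$ until about time $\log(1/\alpha)$.

The proof compares the divergences at times $0$ and $t$ through the quantity
\[
G_t=\int_0^te^sA_s\,ds .
\]
Lemma~\ref{lem:initial} bounds $G_t$ from above, Lemma~\ref{lem:terminal} bounds it from below, and Lemma~\ref{lem:lower} supplies the examples. They are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. When $t$ is fixed, the symbols $w,p,U,\Gamma,G$ without a subscript refer to time $t$.

\begin{lemma}[Bounds by the initial divergences]\label{lem:initial}
For a regular pair,
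\[
e^tB_t+G\le B_0,\qquad G\le\frac{w}{1-w}A_0,\qquad e^tB_t+G\le\frac{1-2\alpha w}{2\alpha w}A_0 .
\]
\end{lemma}

\begin{lemma}[Bounds on the final divergences]\label{lem:terminal}
For a regular pair,
\begin{align}
UA_t&\le G,&(U-e^t)B_t&\le(1+3e^t/U)\,G,\label{eq:sharp}\\
e^tw(1+p)A_t&\le2G,&e^twp\,B_t&\le2G.\label{eq:crude}
\end{align}
\end{lemma}

\begin{lemma}[Lower bounds]\label{lem:lower}
For every $t>0$ and $\zeta>1$, we have $\eta_{\KL}(t)\ge\dfrac{w}{\zeta(1-w)U}$ and
\begin{equation}\label{eq:lower}
\eta_J(t)\ge\frac{wp}{\zeta(1+p)U}\left[1+\min\left\{e^{-t}U\Big(\zeta-1+\frac{\zeta}{wp}\Big),\ 1+\frac1p\right\}\right].
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Appendix~\ref{app:approx}, it suffices to prove the upper bounds for regular pairs.

Part (iv) follows from $UA_t\le G\le\frac{w}{1-w}A_0$, from Lemma~\ref{lem:lower} with $\zeta\downarrow1$, and from the identity $1+p=e^{\kappa t}(1-w)$.

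Next let $\zeta\downarrow1$ in \eqref{eq:lower}. Since $\Gamma>1$, the first term in the minimum is the smaller one. Thus for all $t>0$,
\begin{equation}\label{eq:lower2}
\eta_J(t)\ge e^{-t}\,\frac{1+(1+\Gamma)p}{(1+p)^2}>\Theta(t).
\end{equation}
For the upper bounds put $D=G/w$ and $R=e^tB_t$. The first two inequalities of Lemma~\ref{lem:initial} give $D+R\le J_0$. The first and third give $wD+R\le(1-2\alpha w)J_0$. By \eqref{eq:id}, these are the two endpoint cases of the following inequality, which is affine in $\omega$:
\begin{equation}\label{eq:LP}
\omega D+R\le\frac{1+p\omega}{1+p}\,J_0\qquad\text{for }w\le\omega\le1 .
\end{equation}

(i) The bound $e^{-t}$ follows from \eqref{eq:diss}. By \eqref{eq:crude}, we have $0\le R\le2D/p$ and
\[
e^tJ_t\le\frac{2D}{1+p}+R\le2\,\frac{1+2p}{(1+p)^2}\,(D+R).
\]
The last inequality is affine in $R$, and it holds at $R=0$ and at $R=2D/p$. Since $D+R\le J_0$, we get $\eta_J\le2\Theta$.

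(ii) By \eqref{eq:sharp}, $e^tJ_t\le\omega D+R$ with $\omega=e^tw/U=\Gamma/(1+p)$. We have $\omega\le1$ because $U\ge e^t-1\ge e^tw$, and $\omega\ge w$ when $U\le e^t$. In that case \eqref{eq:LP} matches \eqref{eq:lower2}. Finally, $e^{-t}U<w(1+p)$. The right-hand side increases with $t$, and it equals $1-\kappa^{-2}(\kappa+2)^{-1}$ when $e^{\kappa t}=\kappa+2$.

(iii) As $t\to\infty$, both $w_t$ and $w_\tau$ tend to $1/\kappa$, and $t-\tau\to\ell(1/\kappa)$. By \eqref{eq:U},
\[
\Gamma_t\to\frac{e^{(\kappa+1)\ell(1/\kappa)}}{1+1/\kappa}=e^{-2}\Big(1+\frac1\kappa\Big)^{2\kappa+1},\qquad e^{-t}U_t\to\infty .
\]
Therefore \eqref{eq:sharp} and $G\le wJ_0$ give $\eta_J\le(2+o(1))w/U$. For each fixed $\zeta>1$, \eqref{eq:lower} gives $\eta_J\ge(2-o(1))w/(\zeta U)$. Hence
\[
\eta_J(t)\sim\frac{2w_t}{U_t}=\frac{2\Gamma_te^{-t}}{1+p_t}\sim\frac\kappa\alpha\,\Gamma_\infty\,e^{-2(\alpha+1)t}.\qedhere
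\]
\end{proof}

\begin{remark}[The extremal pairs]\label{rem:extremal}
Informally, the initial distribution in Lemma~\ref{lem:lower} has three parts. The first is an exponentially small multiple of $\pi$, which sets $B_0$. The second is a narrow mode far to the left, where $V$ is quadratic. It carries almost all the mass and sets $A_0$. The third is an exponentially light mode far to the right, where the curvature of $V$ rises steeply. This mode makes a negligible contribution to $J_0$, but selection makes it dominant by time $t$.

With the fixed target $\cN(0,1/\alpha)$, the same construction already gives the lower bound $\Theta(t)$. The non-Gaussian profile contributes the factor $\Gamma_t$. Its limit $\Gamma_\infty$ tends to $8/e^2$ as $\alpha\to0$ and to $1$ as $\alpha\to\infty$.
\end{remark}

\section{Discussion}

Whether the W and FR rates add depends on the form of the estimate. Without a prefactor they do not. The W flow contributes exactly $\frac{\sqrt{17}-1}{2}\alpha$ under the assumptions of \cite{CP}, and nothing in general. With a prefactor of order $1+1/\alpha$, the exponent $2+2\alpha$ holds uniformly over initial distributions, and preservation of log-concavity is not needed. By Theorem~\ref{thm:main}, neither this exponent nor the order of the prefactor can be improved.

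Two questions remain open. When $U_t>e^t$, we know the asymptotics of $\eta_J(t)$, but we know its value only within a factor of two. Also, the targets that approach the factor $\Gamma_t$ have $L_\pi/\alpha\to\infty$. We have not found the exact coefficients under a bound on this ratio, even for Gaussian targets. By Remark~\ref{rem:extremal}, such a bound can improve $\eta_J$ by at most a factor of two.

\appendix

\section{Reduction to regular pairs}\label{app:approx}

In terms of $u=e^f$, equation \eqref{eq:hjb} reads $\partial_tu=\cL u+\varphi(u)$ with $\varphi(u)=-u\log u$. If $\log u_0$ is bounded, Picard iteration and comparison with constants give a unique mild solution with $\log u$ bounded.

The function $\varphi$ is concave and vanishes at $0$, so $\operatorname{sign}(u-v)(\varphi(u)-\varphi(v))\le\varphi(|u-v|)$. Let $\delta_t=\|u_t-v_t\|_{L^1(\pi)}$ for two mild solutions. The $L^1$ contraction property of $e^{t\cL}$ and Jensen's inequality give $\dot\delta\le\varphi(\delta)$ in integrated form. Hence $\delta_t\le\delta_0^{\exp(-t)}$. The solution map therefore has a unique continuous extension to nonnegative $u_0\in L^1(\pi)$. This extension is a semigroup, and it agrees with any mild solution in $L^1(\pi)$. After normalisation, it defines the flow for general data.

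A general pair is reached from regular pairs in two steps.
\begin{enumerate}[label=(\arabic*)]
\item Suppose that $f_0$ is regular but $V$ is not smooth. Mollifying $V$ with an even kernel preserves $\alpha$ and approximates $V$ and $\nabla V$ uniformly. By synchronous coupling, the Langevin semigroups converge on bounded continuous functions. The Picard iterates, and hence the functions $f_t$, then converge pointwise and boundedly.
\item For general $\mu_0$, truncate $f_0$, approximate the truncation boundedly and almost everywhere by regular functions, and normalise. Dominated convergence gives a sequence along which $u_0$ converges in $L^1(\pi)$ and $A_0,B_0$ converge. The solutions converge in $L^1(\pi)$. Their masses $\exp(-e^{-t}G_t)$ stay bounded away from zero, by \eqref{eq:mass} and Lemma~\ref{lem:initial}.
\end{enumerate}
In both steps $A_t$ and $B_t$ are lower semicontinuous. Thus any bound $J_t\le CJ_0$ or $A_t\le CA_0$ passes to the limit. The sum of the two Fisher informations equals $\int|\nabla\psi(\mu_t/\pi)|^2d\pi$ with $\psi'(h)=\sqrt{1+h}/h$. It is also lower semicontinuous, as one sees by truncating $\psi$. So \eqref{eq:diss}, Fatou's lemma and the semigroup property give, for all pairs and all $s<t$,
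\begin{equation}\label{eq:intdiss}
J_t+\int_s^t\big(J_\sigma+\cI(\mu_\sigma\|\pi)+\cI(\pi\|\mu_\sigma)\big)\,d\sigma\le J_s .
\end{equation}

\section{Upper bounds}\label{app:upper}

In this appendix the pair is regular and $\int e^{f_0}d\pi=1$. Let $Z_t=\int e^{f_t}d\pi$. From \eqref{eq:hjb} we get $\frac d{dt}\log Z_t=-\E_{\mu_t}f_t=-A_t-\log Z_t$. Therefore
\begin{equation}\label{eq:mass}
e^t\log Z_t=-G_t,\qquad e^t\,\E_{\mu_t}f_t=e^tA_t-G_t,\qquad e^t\,\E_\pi f_t=-e^tB_t-G_t .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:initial}}

We have $\frac d{dt}(e^t\E_\pi f_t)=e^t\E_\pi|\nabla f_t|^2\ge0$, which gives the first inequality.

For the other two we adapt Gross's differentiation of a norm with a moving exponent \cite{Gross}. For $0<q\le1$, let $M(s,q)=q^{-1}\log\int e^{qf_s}d\pi$, let $\pi_q\propto e^{qf_s}\pi$, and let $Q=\E_{\pi_q}|\nabla f_s|^2$. Integration by parts and \eqref{eq:lsi} give
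\[
\partial_sM=(1-q)Q-M-q\,\partial_qM,\qquad \partial_qM=\frac{\KL(\pi_q\|\pi)}{q^2}\le\frac{Q}{2\alpha}.
\]
If $\dot q_s=\kappa q_s-2\alpha$, it follows that
\[
\frac d{ds}\big[e^sM(s,q_s)\big]=e^s(1-q_s)\,(Q-2\alpha\,\partial_qM)\ge0 .
\]
Jensen's inequality under $\mu_0$ gives $M(0,q_0)\ge-\frac{1-q_0}{q_0}A_0$. The choice $q_s=1-w_{t-s}$ ends at $q_t=1$, where $M=\log Z_t$. The choice $q_s=2\alpha w_{t-s}$ tends to $0$ as $s\uparrow t$, and then $M\to\E_\pi f_t$. By \eqref{eq:mass}, these two choices give the second and third inequalities. \qed

\subsection{Proof of Lemma~\ref{lem:terminal}}\label{app:terminal}

We read \eqref{eq:hjb} as the Bellman equation of a discounted control problem, which is Fleming's logarithmic transformation \cite{FS}. The use of an optimal drift to prove entropy inequalities follows Lehec \cite{Lehec}.

Fix $t$. Given an adapted square-integrable control $a$, let
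\[
dY_s=(-\nabla V(Y_s)+2a_s)\,ds+\sqrt2\,dW_s ,
\]
where $W$ is a Brownian motion. It\^o's formula and \eqref{eq:hjb} give, for $s\le t$,
\begin{equation}\label{eq:ito}
e^{-s}\,\E f_{t-s}(Y_s)=\E f_t(Y_0)+\E\int_0^se^{-\sigma}\big(|a_\sigma|^2-|a_\sigma-\nabla f_{t-\sigma}(Y_\sigma)|^2\big)\,d\sigma .
\end{equation}
Let $X$ be the process with $X_0\sim\mu_t$ and feedback control $g_s=\nabla f_{t-s}(X_s)$. Put
\[
P_s=\int_0^se^{-\sigma}\,\E|g_\sigma|^2\,d\sigma,\qquad\text{so that}\qquad e^{-s}\,\E f_{t-s}(X_s)=\E_{\mu_t}f_t+P_s .
\]

\emph{Step 1: $P_s\ge p_sA_t$.}
Differentiating \eqref{eq:hjb} in space shows that $dg_s=(I+\nabla^2V(X_s))g_s\,ds$ plus a martingale increment. Hence
\[
\E|g_s|^2\ge e^{2(\alpha+1)s}\,\cI(\mu_t\|\pi)\ge2\alpha e^{(\kappa+1)s}A_t .
\]
Multiplying by $e^{-s}$ and integrating proves the claim.

\emph{Step 2: $P_s\ge p_sB_t-A_t$.}
We use a coupling with an added drift, as in \cite{ATW}. Fix $s\in(0,t]$, and let $(X_0,Y_0)$ be an optimal coupling of $\mu_t$ and $\pi$. Drive $Y$ by the same Brownian motion as $X$, with control $g+v$. Here
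\[
v_\sigma=\frac{\alpha e^{(\alpha+1)\sigma}|X_0-Y_0|}{p_s}\,\frac{X_\sigma-Y_\sigma}{|X_\sigma-Y_\sigma|}
\]
until the processes meet, and $v_\sigma=0$ afterwards. Before they meet, $\frac d{d\sigma}|X-Y|\le-\alpha|X-Y|-2|v|$. Since $2\alpha\int_0^se^{\kappa\sigma}d\sigma=p_s$, we get $X_s=Y_s$. By \eqref{eq:lsi},
\[
\E\int_0^se^{-\sigma}|v_\sigma|^2d\sigma\le\frac{\alpha\,\cW_2^2(\mu_t,\pi)}{2p_s}\le\frac{A_t}{p_s}.
\]
Compare \eqref{eq:ito} for $X$ and for $Y$, and use $2g\cdot v\le|g|^2/p_s+p_s|v|^2$. This gives
\[
A_t+B_t=\E_{\mu_t}f_t-\E_\pi f_t\le\E\int_0^se^{-\sigma}\big(2g\cdot v+|v|^2\big)d\sigma\le\frac{P_s+(1+p_s)A_t}{p_s},
\]
which is the claim.

\emph{Step 3: an entropy identity.}
Let $\varrho_s\pi$ be the law of $X_s$, and let $z_s=g_s-\nabla\log\varrho_s(X_s)$. Since $\varrho_0$ and $\nabla f$ are bounded, the Fokker--Planck equation for $\varrho$ has its solution in $C([0,t];L^2(\pi))\cap L^2([0,t];H^1(\pi))$. Test it with $\log(\varrho+\varepsilon)$ and let $\varepsilon\to0$. We obtain
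\[
\KL(\varrho_t\pi\|\pi)=A_t+\int_0^t\E\big(|g_s|^2-|z_s|^2\big)\,ds .
\]
The Gibbs variational inequality and \eqref{eq:mass} give
\[
\KL(\varrho_t\pi\|\pi)\ge\E f_0(X_t)=e^t(A_t+P_t)-G .
\]
Since $\int_0^t\E|g_s|^2ds=e^tP_t-\int_0^te^sP_s\,ds$, we conclude that
\begin{equation}\label{eq:G}
G\ge(e^t-1)A_t+\int_0^te^sP_s\,ds+\int_0^t\E|z_s|^2\,ds .
\end{equation}

\emph{Step 4: $\E[g_s\cdot z_s]=e^sP_s$.}
Integration by parts gives
\[
\E[g_s\cdot z_s]=\E\big(\cL f+|\nabla f|^2\big)_{t-s}(X_s)=\E\big(\dot f+f\big)_{t-s}(X_s).
\]
The function $\dot f$ solves $\partial_t\dot f=\cL\dot f+2\nabla f\cdot\nabla\dot f-\dot f$, and it grows at most linearly together with its gradient. So $e^{-s}\E\dot f_{t-s}(X_s)$ is constant in $s$. Thus $e^{-s}\E[g_s\cdot z_s]-P_s$ is constant. It vanishes at $s=0$ because $z_0=0$.

\emph{Step 5: conclusion.}
Drop the last term of \eqref{eq:G} and use Steps 1 and 2. This gives
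\[
G\ge A_t\int_0^te^s(1+p_s)\,ds\qquad\text{and}\qquad G\ge B_t\int_0^te^sp_s\,ds .
\]
By \eqref{eq:id}, the derivative of $e^sw_s(1+p_s)$ is at most $2e^s(1+p_s)$. The derivative of $e^sw_sp_s$ is $e^sp_s(2-2\alpha w_s)\le2e^sp_s$. This proves \eqref{eq:crude}.

For the sharp bounds, define
\begin{equation}\label{eq:c}
c_s=\begin{cases}w_s,&0\le s\le\tau,\\ \ell^{-1}(t-s),&\tau\le s\le t,\end{cases}
\qquad\qquad k_s=(1+c_s)^2+\frac d{ds}c_s^2 .
\end{equation}
We have $\ell'(x)=2x/(1+x)^2$, so $k=0$ on $(\tau,t)$. Also $k>0$ on $(0,\tau)$, the function $c^2$ is Lipschitz, $0\le c<1/\kappa$, and $c_0=c_t=0$. Expanding $\E|z_s-c_sg_s|^2\ge0$ and using Step 4, we find
\[
\E|z_s|^2\ge e^s\big(2c_sP_s-c_s^2\dot P_s\big).
\]
Insert this in \eqref{eq:G} and integrate by parts:
\begin{equation}\label{eq:dual}
G\ge(e^t-1)A_t+\int_0^te^sk_sP_s\,ds .
\end{equation}
Another integration by parts, together with \eqref{eq:id} and \eqref{eq:U}, gives
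\begin{equation}\label{eq:Uint}
\int_0^te^sk_sp_s\,ds=\int_0^\tau e^sp_s(1+w_s)\,ds+e^\tau w_\tau^2p_\tau=U-(e^t-1).
\end{equation}
In particular $U\ge e^t-1$. Since $k\ge0$, Step 1 and \eqref{eq:dual} yield $G\ge UA_t$. We also have $\int_0^te^sk_s\,ds=\int_0^te^s(1+2c_s)\,ds\le3e^t$. So Step 2 and \eqref{eq:dual} yield $G\ge(U-e^t)B_t-3e^tA_t$. Together these prove \eqref{eq:sharp}.

Finally, $\Gamma>1$ because
\[
e^tw_t(1+p_t)-U=\int_0^te^sp_s(1+w_s-k_s)\,ds=\int_0^te^s\dot p_s\,(w_s-c_s)^2\,ds>0.\tag*{$\square$}
\]

\section{Lower bounds}\label{app:lower}

Here $d=1$, the time $t$ is fixed, and $V$ is a potential as in Assumption~\ref{ass:basic} with $V(0)=V'(0)=0$. For paths $\xi\in H^1([0,t])$, define
\[
\cA(\xi)=V(\xi_0)+\frac14\int_0^te^{-s}\big(\dot\xi_s+V'(\xi_s)\big)^2ds,\qquad
H_m(x)=\inf\{\cA(\xi):\xi_0=x,\ \xi_t=m\}.
\]

\subsection{A small-noise limit}

The dilation $V\mapsto nV(\cdot/\sqrt n)$ preserves $\alpha$ and makes the noise negligible. The next lemma is a version of the classical vanishing-noise argument \cite{FS}.

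\begin{lemma}\label{lem:limit}
Let $m_1<0<m_2$ and $h_1,h_2>0$, and suppose that $b:=h_1-V(m_1)>\max\{0,h_2-V(m_2)\}$. Suppose also that
\[
\Psi=\max\big\{-V,\ e^{-t}h_1-H_{m_1},\ e^{-t}h_2-H_{m_2}\big\}
\]
has a unique maximiser $x_*$. Then there are regular pairs, indexed by $n$ and with the same $\alpha$, such that
\[
\frac{A_0}n\to V(m_1),\qquad\frac{B_0}n\to b,\qquad\frac{A_t}n\to V(x_*),\qquad\frac{B_t}n\to\Psi(x_*)-\Psi(0).
\]
\end{lemma}

\begin{proof}
Let $\pi_n\propto e^{-V_n}$, where $V_n$ is the convolution of $nV(\cdot/\sqrt n)$ with a fixed even mollifier. The convolution changes the potential and its derivative by $O(1)$, uniformly. Let $0\le\chi\le1$ be smooth, compactly supported and equal to $1$ near $0$. Set
\[
F_n(x)=\sum_{i=1}^2h_i\,\chi\big(n^{1/4}(x-m_i)\big),\qquad f_0^n=nF_n(\cdot/\sqrt n),\qquad\mu_0^n\propto e^{f_0^n}\pi_n .
\]
After rescaling space by $1/\sqrt n$, the measure $\pi_n$ concentrates at $0$ and $\mu_0^n$ concentrates on the bump at $m_1$. Laplace's method gives
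\[
n^{-1}\log\int e^{f_0^n}d\pi_n\to b,\qquad n^{-1}\E_{\mu_0^n}f_0^n\to h_1,\qquad n^{-1}\E_{\pi_n}f_0^n\to0 .
\]
This proves the first two limits.

By \eqref{eq:ito}, $f_t^n(\sqrt n\,x)$ is the supremum over controls of $\E[e^{-t}f_0^n(Y_t)-\int_0^te^{-s}a_s^2\,ds]$, with $Y_0=\sqrt n\,x$. Let $\xi$ solve $\dot\xi=-V'(\xi)+2a/\sqrt n$ with $\xi_0=x$. Gr\"onwall's lemma gives $\E|Y_t/\sqrt n-\xi_t|=O(n^{-1/2})$, uniformly in $x$ and $a$. The Lipschitz constant of $F_n$ is $O(n^{1/4})$. Hence, uniformly in $x$,
\[
n^{-1}f_t^n(\sqrt n\,x)=\sup_y\big\{e^{-t}F_n(y)-C(x,y)\big\}+O(n^{-1/4}),\qquad C(x,y):=H_y(x)-V(x).
\]
We have $\min_yC(x,y)=0$. Moreover $\sqrt C$ is globally Lipschitz, as one sees by adding affine functions of time to a path. It follows that $n^{-1}f_t^n(\sqrt n\,\cdot)$ converges uniformly to the bounded continuous function $\Psi+V$.

By Laplace's method, the rescaled $\mu_t^n$ concentrates at $x_*$, and $n^{-1}\log\int e^{f_t^n}d\pi_n\to\Psi(x_*)$. The means of $f_t^n/n$ under $\mu_t^n$ and under $\pi_n$ tend to $\Psi(x_*)+V(x_*)$ and $\Psi(0)$ respectively. This proves the last two limits.
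\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

We build a potential whose optimal path nearly gives equality in \eqref{eq:dual}.

\emph{Step 1: a potential with prescribed curvature along a path.}
Let $\lambda:[0,t]\to[\alpha,\infty)$ be bounded and nondecreasing. Solve
\[
\dot g=(\lambda+1)g,\qquad\dot z=g-\lambda z,\qquad\dot\gamma=g+z,\qquad
(g_0,z_0,\gamma_0)=\big(\sqrt{2\alpha},\,0,\,\sqrt{2/\alpha}\big).
\]
Then $g>0$ and $z\ge0$, so $\gamma$ is strictly increasing. Put $m_2=\gamma_t$. Define $V\in C^1(\R)$ by
\[
V(x)=\frac{\alpha x^2}2\ \text{ for }x\le\gamma_0,\qquad V''(\gamma_s)=\lambda_s,\qquad V''(x)=\lambda_t\ \text{ for }x>m_2 .
\]
This potential is $\alpha$-strongly convex with Lipschitz derivative, and $V(\gamma_0)=1$. The functions $V'(\gamma)$ and $g-z$ agree at $0$ and have the same derivative $\lambda(g+z)$. So $V'(\gamma)=g-z$ and $\dot\gamma+V'(\gamma)=2g$.

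For a perturbation $\xi$ with $\xi_t=0$, the first variation of $\cA$ at $\gamma$ is
\[
V'(\gamma_0)\xi_0+\int_0^te^{-s}g_s(\dot\xi_s+\lambda_s\xi_s)\,ds=\big(V'(\gamma_0)-g_0\big)\xi_0=0 .
\]
Thus $\gamma$ is a critical point among paths that end at $m_2$.

Put $P_s=\int_0^se^{-\sigma}g_\sigma^2\,d\sigma$ and $y=z/g$. The differential equations give $g_sz_s=e^sP_s$ and $\dot y=1-(2\lambda+1)y$. We have $\cA(\gamma)=1+P_t$ and $V(m_2)=1+\int_0^t(g_s^2-z_s^2)\,ds$. Therefore
\begin{equation}\label{eq:S}
S:=e^t\cA(\gamma)-V(m_2)=e^t-1+\int_0^te^sP_s(1+y_s)\,ds .
\end{equation}

\emph{Step 2: global optimality.}
Expanding the square and integrating by parts gives
\[
\cA(\xi)=\tfrac12V(\xi_0)+\tfrac12e^{-t}V(\xi_t)+\int_0^te^{-s}\Big(\tfrac14\dot\xi_s^2+\tfrac14V'(\xi_s)^2+\tfrac12V(\xi_s)\Big)ds .
\]
Let $\cA_0$ be the quadratic form obtained by replacing $V$ with $\alpha x^2/2$. The function $V-\alpha x^2/2$ is convex. So is $V'^2-\alpha^2x^2=(V'-\alpha x)(V'-\alpha x+2\alpha x_+)$, since it is a product of nonnegative, nondecreasing convex functions. Hence $\cA-\cA_0$ is convex.

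Let $\bar\gamma$ be any critical point among paths with a given endpoint at time $t$. For $\xi_t=0$, it follows that
\begin{equation}\label{eq:growth}
\cA(\bar\gamma+\xi)-\cA(\bar\gamma)\ge\cA_0(\xi)\ge\frac\alpha2\Big(1+\frac1p\Big)\xi_0^2 .
\end{equation}
The last step is the Cauchy--Schwarz inequality applied to $-\xi_0=\int_0^te^{\alpha s}(\dot\xi_s+\alpha\xi_s)\,ds$. Taking $\bar\gamma=\gamma$ shows that $\gamma_0$ is the unique minimiser of $H_{m_2}$, and that
\begin{equation}\label{eq:right}
e^t\min H_{m_2}=V(m_2)+S,\qquad e^tH_{m_2}(0)\ge V(m_2)+S+e^t\Big(1+\frac1p\Big).
\end{equation}

Now consider Step 1 with $\lambda\equiv\alpha$. Then $P_s=p_s$ and $y_s=w_s$. By \eqref{eq:id}, the value of \eqref{eq:S} is $e^tw(1+p)$, and the path ends where the potential equals $e^t(1-w)(1+p)$. Any negative multiple of this path stays in $x<0$, where our $V$ is quadratic. It is therefore critical for our $\cA$ as well. By homogeneity and \eqref{eq:growth}, every $m_1<0$ satisfies
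\begin{equation}\label{eq:left}
e^t\min H_{m_1}=V(m_1)+S_1,\qquad e^tH_{m_1}(0)\ge V(m_1)+S_1\Big(1+\frac1{wp}\Big),\qquad S_1:=\frac{w\,V(m_1)}{1-w}.
\end{equation}

\emph{Step 3: the choice of curvature.}
With $c$ as in \eqref{eq:c}, define $\lambda^*$ by $2\lambda^*+1=(1-\dot c)/c$. Then $\lambda^*=\alpha$ on $(0,\tau)$. On $(\tau,t)$ we have
\[
2\lambda^*+1=\frac1c+\frac{(1+c)^2}{2c^2},
\]
which exceeds $\kappa$ and increases to infinity. For this curvature, $y=c$ on $[0,t)$. The corresponding function $P^*$ equals $p_s$ for $s\le\tau$ and satisfies $\dot P^*=P^*/c$. It is bounded, because $c_s\sim\sqrt{t-s}$ as $s\uparrow t$. On $(\tau,t)$,
\[
\frac d{ds}\big(e^sc_s^2P_s^*\big)=-e^sP_s^*(1+c_s).
\]
So the part of the integral in \eqref{eq:S} over $(\tau,t)$ equals $e^\tau w_\tau^2p_\tau$. By \eqref{eq:Uint}, the right-hand side of \eqref{eq:S} then equals $U$.

We use the bounded curvature $\lambda=\min\{\lambda^*,N\}$. For it, $P\le P^*$ and $0\le y\le1$. Also $(P,y)=(P^*,c)$ on intervals that exhaust $[0,t)$ as $N\to\infty$. By dominated convergence, $S\to U$.

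\emph{Step 4: the choice of the two modes.}
Choose $m_1<0$ so that $S_1=\zeta U$, and put $b=S_1(1+\frac1{wp})$. Take $N$ large and $\varepsilon>0$ small, so that $S+\varepsilon<S_1<b$. Set
\[
h_1=V(m_1)+b,\qquad h_2=V(m_2)+b-\varepsilon .
\]
By \eqref{eq:right} and \eqref{eq:left}, the three functions in the definition of $e^t\Psi$ have maxima $0$, $b-S_1$ and $b-\varepsilon-S$. The last is strictly the largest, so the unique maximiser of $\Psi$ is $x_*=\gamma_0$. At $x=0$ the first two functions are at most $0$, and the third is at most $b-\varepsilon-S-e^t(1+1/p)$. Lemma~\ref{lem:limit} therefore gives pairs with
\[
\frac{A_0}n\to\frac{\zeta(1-w)U}{w},\qquad\frac{J_0}n\to\frac{\zeta(1+p)U}{wp},\qquad\frac{A_t}n\to1,\qquad
\lim_{n\to\infty}\frac{B_t}n\ge\min\Big\{e^{-t}(b-\varepsilon-S),\ 1+\frac1p\Big\}.
\]
Letting $\varepsilon\to0$ and $N\to\infty$ proves both bounds.

If we keep $\lambda\equiv\alpha$ instead, every $\pi_n$ equals $\cN(0,1/\alpha)$, and $U$ is replaced by $e^tw(1+p)$. Letting $\zeta\downarrow1$ then gives the bound $\Theta(t)$ stated in Remark~\ref{rem:extremal}. \qed

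\end{document}
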